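# A Weakly Convex Regularization with a Single Stationary Point for Discrete-Valued Signal Estimation – Optimal MIMO Detection beyond the Convex Limit

Claude

*Autonomous unpublished manuscript*

**Abstract—** Nonconvex regularizers with an isolated minimizer at every constellation point outperform convex ones in multiple-input-multiple-output (MIMO) experiments, but the algorithms that minimize them are only known to reach some stationary point. We prove that this point is unique and gives asymptotically optimal decisions. The result holds for correlated Rayleigh channels at high signal-to-noise ratio (SNR), for every finite constellation and every suitably weighted weakly convex regularizer with sharp minima, once the antenna ratio exceeds a scalar threshold. The symbol error rate approaches the interference-free bound, and the whole vector is recovered with high probability whenever any detector can recover it. For phase-shift keying (PSK) and quadrature amplitude modulation (QAM), the threshold lies strictly below that of every convex regularizer, separable or not. For layered constellations, the saving in receiving antennas approaches a factor of four.

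**Index Terms—** Weakly convex regularization, optimization landscape, variable smoothing, phase transition, MIMO detection

## I. Introduction

Estimating a discrete-valued vector from noisy linear measurements is a basic task in communications. It is hardest in overloaded systems, where unknowns outnumber measurements. We study the following regularized least squares approach.

**Problem I.1.** Let $\mathsf D\subset\mathbb C$ have $M\ge2$ points, and let $K$ be its convex hull. Estimate $s^\star$ from $y=Hs^\star+e\in\mathbb C^B$ through a stationary point of

$$F(s):=\tfrac12\|y-Hs\|^2+\lambda\sum_{u=1}^U\psi(s_u),\qquad \operatorname{dom}\psi=K,$$

where $s^\star,H,e$ are independent and

1. $s^\star$ is uniform on $\mathsf D^U$, and $e\sim\mathcal{CN}(0,\sigma^2I)$;
2. $H=B^{-1/2}R^{1/2}G$, where $G$ has i.i.d. $\mathcal{CN}(0,1)$ entries, $\operatorname{tr}R=B$, and $\varrho^{-1}I\preceq R\preceq\varrho I$ for a fixed $\varrho$;
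3. $B/U\to\delta\in(0,\infty)$ as $U\to\infty$.

Convex regularizers, such as the sum of absolute values [2], cannot have an isolated minimizer at every point of $\mathsf D$. For this reason, Kume and Yamada [1] designed a nonconvex PSK regularizer with an amplitude term and the phase term $|\sin(M\theta/2)|$, and minimized the resulting cost by proximal variable smoothing. Their experiments show a large gain at $B=3U/4$. Their theory guarantees stationarity but does not relate the output to $s^\star$. Related designs either keep the total cost convex [3] or establish exactness of the penalty [4].

Table I lists the closest statistical guarantees. Box relaxation loses a constant factor in SNR [5], [6]. Papailiopoulos [7] reached the first-order maximum-likelihood (ML) threshold for square real binary systems, using bit flips started from a linear estimate. Approximate message passing (AMP) is optimal in a large-system limit [8], but its analysis follows one prescribed recursion and does not describe the stationary points of $F$.

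**Table I. Guarantees for MIMO detection**

| Method | Constellation | Antenna ratio | Guarantee |
|---|---|---|---|
| Box relaxation [5], [6] | real binary | $\delta>1/2$ | SNR loss factor $\delta/(\delta-1/2)$ |
| Bit flipping [7] | real binary | $\delta=1$ | first-order ML threshold |
| AMP [8] | any | above the AMP threshold | optimal limiting symbol error rate |
| Polar model [1] | PSK | any | some stationary point |
| This paper | any | $\delta>\delta_\psi$, where $\delta_\psi<\delta_{\rm cvx}$ | unique stationary point, optimal error rates |

This paper shows that nonconvexity of the kind proposed in [1] improves detection without creating spurious stationary points. More precisely:

- $F$ has exactly one stationary point and satisfies a global, dimension-free error bound (Theorem III.1).
- Decisions made from this point are asymptotically optimal among all detectors (Theorem III.2).
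- For PSK and QAM, both statements hold at antenna ratios where every convex regularizer fails, even without noise (Theorem III.3).

Section IV quantifies the gain.

**Related works on nonconvex regularization:** Loh and Wainwright [9] proved uniqueness of stationary points in sparse regression under restricted strong convexity. We borrow from that line of work the idea of testing stationarity against the true signal. Here the signal is dense, and below $\delta_{\rm cvx}$ the kernel of $H$ can contain feasible directions at $s^\star$.

Phase transitions of convex programs are described in [10]. Celentano and Montanari [11] established a barrier for convex penalties under real Gaussian designs. Theorem III.3(b) is a counterpart for complex constellations, with a different proof. A two-step algorithm that passes the $\ell_1$ threshold appears in [12]. Our error analysis uses the leave-one-out method; see, e.g., [13], [6].

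**Notation:** We regard $\mathbb C^n$ as a real space with $\langle x,x'\rangle=\Re(x^*x')$, and put $\|x\|_1=\sum_u|x_u|$. The limiting subdifferential is $\partial$, and $s$ is *stationary* if $0\in\partial F(s)$. The diameter of $\mathsf D$ is $\Delta$, and its minimum distance is $2r$. The closed Voronoi cell of $a\in\mathsf D$ is $V_a$, and $Q$ rounds each entry to a nearest point of $\mathsf D$. The columns of $H$ are $h_u$. Constants $C,c>0$ may change from line to line and do not depend on $U$, $\sigma$ or $e$. All statements are for sufficiently large $U$.

## II. Preliminary on Regularizers and Gaussian Channels

### A. Sharp Regularizers

**Definition II.1.** A function $\psi$ with domain $K$ is a *sharp regularizer* if it is Lipschitz on $K$ and there are $\eta,\kappa>0$ such that $\psi+\frac\eta2|\cdot|^2$ is convex and $\partial\psi(a)\supset\{v:|v|\le\kappa\}$ for all $a\in\mathsf D$.

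For $a\in\mathsf D$ and $a+d\in K$, monotonicity of $\partial\psi+\eta\,\mathrm{Id}$ gives

$$\ell_a(d):=\inf_{v\in\partial\psi(a+d)}\langle v,d\rangle\ \ge\ \kappa|d|-\eta|d|^2.\tag{1}$$

**Example II.2.** Let $\iota_K$ be the indicator function of $K$. The following regularizers are sharp.

(a) $\psi=|P|+\iota_K$, where $P(s)=\prod_{a\in\mathsf D}(s-a)$. One can take $\eta=\max_K|P''|$ and $\kappa=\min_{\mathsf D}|P'|$.

(b) For $M$-PSK, that is, the $M$th roots of unity,

$$\psi(s)=-\tfrac12|s|^2+\beta|s^M-1|+\iota_K(s),\qquad\beta=(100M^2)^{-1}.$$

One can take $\eta=1.01$ and $\kappa=\beta M$, because $a$ is normal to $K$ at $a$. Since $|e^{iM\theta}-1|=2|\sin(M\theta/2)|$, this is a Cartesian counterpart of the amplitude–phase regularizer in [1].

(c) The proximal hull [17] of $\iota_{\mathsf D}$ is $\psi(s)=\frac12\min\mathbb E|b-s|^2$, where the minimum is over $\mathsf D$-valued random variables $b$ with mean $s$. For each $a\in\mathsf D$,

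$$\Upsilon_a(s):=\psi(s)+\tfrac12|s-a|^2=\tfrac12\min\mathbb E|b-a|^2\ \ge\ r|s-a|,\tag{2}$$

and $\Upsilon_a$ is polyhedral convex. Thus $\eta=1$ and $\kappa=r$.

### B. Two Thresholds

Let $T_a$ be the convex cone generated by $\mathsf D-a$, and let $\pi_a$ be the projection onto $T_a$.

**Definition II.3.** With $\zeta\sim\mathcal{CN}(0,1)$, set

$$\delta_{\rm cvx}=\delta_{\rm cvx}(\mathsf D):=\frac1M\sum_{a\in\mathsf D}\mathbb E|\pi_a(\zeta)|^2.$$

Call a triple of scalar random variables $(a,\zeta,d)$ *$\epsilon$-feasible* if

- $a\in\mathsf D$ takes each value with probability within $\epsilon$ of $1/M$;
- $\zeta\sim\mathcal{CN}(0,1)$ is independent of $a$;
- $a+d\in K$, $\mathbb E|d|^2>0$, and $\mathbb E\ell_a(d)\le\epsilon\,\mathbb E|d|$.

With $\sup\emptyset=0$, set

$$\delta_\psi(\epsilon):=\sup_{\epsilon\text{-feasible}}\frac{(\mathbb E\langle\zeta,d\rangle)_+^2}{\mathbb E|d|^2},\qquad\delta_\psi:=\lim_{\epsilon\downarrow0}\delta_\psi(\epsilon).$$

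A cone of opening angle $\alpha\le\pi$ contributes $\frac14+\frac\alpha{2\pi}$ to the average defining $\delta_{\rm cvx}$. Hence $\delta_{\rm cvx}=\frac34-\frac1M$ for $M$-PSK.

By QAM we mean any set $A+iA'$ with $A,A'\subset\mathbb R$ of equal size $L$, with arbitrary spacing. For such a set, $\delta_{\rm cvx}=1-\frac1L$.

### C. Probabilistic Tools

For a nonempty subset $S$ of the unit sphere of $\mathbb C^n$, let $w(S)=\mathbb E\sup_{x\in S}\langle\zeta,x\rangle$, where $\zeta\sim\mathcal{CN}(0,I_n)$. Gordon's theorem [14] does not apply directly to a complex matrix, whose real representation has dependent entries. We therefore prove the version we need.

**Lemma II.4.** Let $G\in\mathbb C^{m\times n}$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and let $m/n$ converge to a limit in $(0,\infty)$. For each $\epsilon>0$ there is $c>0$ such that, for all large $n$ and every $S$,

$$\mathbb P\Big(\inf_{x\in S}\|Gx\|\le\sqrt m-w(S)-\epsilon\sqrt n\Big)\le e^{-cn}.$$

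*Proof.* See Appendix A.

**Fact II.5 (Restricted isometry).** Let $W=I-H^*H$ and $1\le k\le U$. With probability at least $1-2e^{-k}$, all $k\times k$ principal submatrices of $W$ have norm at most

$$\Theta_k:=C\sqrt{(k/U)\log(3U/k)}.$$

Indeed, for a unit vector $x$, Bernstein's inequality bounds $\mathbb P(|\|Hx\|^2-1|>t)$ by $2e^{-cU\min(t,t^2)}$. A union bound over supports and $\frac14$-nets gives the claim.

**Fact II.6 (Convex distance inequality [18]).** If $s$ is uniform on $\mathsf D^U$ and $\emptyset\ne\mathcal A\subset\mathsf D^U$, then

$$\mathbb E\exp\big(\operatorname{dist}^2(s,\operatorname{Conv}\mathcal A)/(4\Delta^2)\big)\le1/\mathbb P(s\in\mathcal A).$$

## III. Landscape and Error Analysis for Problem I.1

### A. Uniqueness and Optimality

**Theorem III.1 (Single stationary point).** Let $\psi$ be sharp and $\delta>\delta_\psi$. There is $\lambda_0>0$ such that each $\lambda\in(0,\lambda_0]$ admits $\sigma_0\in(0,1)$ with the following property. With probability at least $1-e^{-cU}$ over $(H,s^\star)$, we have $\|H\|\le C$ and, for every $e$ with $\|e\|\le2\sigma_0\sqrt B$:

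(a) $F$ has exactly one stationary point $\hat s$, which is its global minimizer.

(b) For all $s\in K^U$,

$$c\|s-\hat s\|^2\le F(s)-F(\hat s)\le C\operatorname{dist}^2(0,\partial F(s)).\tag{3}$$

(c) $\|\hat s-s^\star\|\le C\|e\|$, and $\hat s=s^\star$ if $\|H^*e\|_\infty\le\lambda\kappa$.

*Proof.* See Appendix B.

Let $p(\sigma)=\mathbb P(Q(a+\sigma\zeta)\ne a)$, with $a$ uniform on $\mathsf D$ and $\zeta\sim\mathcal{CN}(0,1)$ independent of $a$. This is the symbol error rate in the absence of interference.

**Theorem III.2 (Optimal detection).** Consider the setting of Theorem III.1, with $\sigma_0$ decreased if necessary. Let $s$ be any estimate satisfying $\|s-\hat s\|\le U^{-1/4}$ whenever the event and the noise bound of that theorem hold. Put

$$\check s:=Q\big(s+H^*(y-Hs)\big).$$

(a) Every detector errs on each symbol with probability at least $p(\sigma)$.

(b) For $U^{-1/10}\le\sigma\le\sigma_0$ and every $u$,

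$$\mathbb P(\check s_u\ne s_u^\star)\le\big(1+Ce^{-c/\sigma^2}+CU^{-1/20}\big)\,p(\sigma).$$

(c) For any sequence $\sigma=\sigma_U\in(0,\sigma_0]$, the following are equivalent:

1. $\mathbb P(\check s=s^\star)\to1$;
2. some detector recovers $s^\star$ with probability tending to one;
3. $Up(\sigma)\to0$.

*Proof.* See Appendix C.

### B. Separation from Convex Regularizers

For $\delta>\delta_{\rm cvx}$, the constraint $s\in K^U$ alone gives noiseless recovery, by Lemma II.4 applied to the unit vectors of $\prod_uT_{s_u^\star}$. The next theorem shows that every sharp regularizer improves on this threshold, while for PSK and QAM no convex regularizer does.

**Theorem III.3 (Beyond the convex limit).**

(a) For every constellation and every sharp regularizer, $\delta_\psi<\delta_{\rm cvx}$.

(b) Let $\mathsf D$ be PSK or QAM, and let $\delta<\delta_{\rm cvx}$. There is $\epsilon>0$ with the following property. Let $\Psi:\mathbb C^U\to\mathbb R\cup\{+\infty\}$ be any deterministic lower semicontinuous convex function, possibly depending on $U$, $R$ and $\sigma$. With probability tending to one, for every $\|e\|\le\epsilon\sqrt U$ there is $x$ such that

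$$Hx=y,\qquad\|x-s^\star\|\ge2\epsilon\sqrt U,\qquad\Psi(x)\le\min_{\|s-s^\star\|\le\epsilon\sqrt U}\Psi(s).$$

*Proof.* See Appendix D.

In (b), the convex cost $\frac12\|y-H\cdot\|^2+\Psi$ rates a distant point at least as well as every point near $s^\star$.

### C. Algorithmic Consequences

**Corollary III.4.** Suppose that the event and the noise bound of Theorem III.1 hold. Let $\varepsilon\in(0,1)$, and take any initial point in $K^U$.

(a) The proximal gradient method with stepsize $1/(2\max\{1,\|H\|^2\})$ satisfies $\|x_n-\hat s\|\le\varepsilon$ for all $n\ge C\log(U/\varepsilon)$.

(b) For Example II.2(a) and (b), proximal variable smoothing [1, Alg. 1], with $\mu_n=n^{-1/3}/2$ and its diminishing stepsizes, satisfies $\|x_n-\hat s\|\le\varepsilon$ for all $n\ge CU^4\varepsilon^{-6}$.

*Proof.* See Appendix E.

Thus $O(\log U)$ proximal gradient iterations suffice for Theorem III.2. The method in (b) has a weaker bound but does not need the proximity operator of $\psi$.

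**Remark III.5 (Scope).** The condition $\delta>\delta_\psi$ is sufficient; we do not prove that it is necessary. The gap in Theorem III.3(a) can be small, and we do not evaluate $\lambda_0$ or $\sigma_0$. The polar model of [1] is not covered verbatim, because it restricts each symbol to an annulus.

We also do not improve the antenna threshold of AMP, which is $\sup_\tau\mathrm{mmse}(\tau)/\tau^2$ for the scalar channel $a+\tau\zeta$. Indeed, the feasible choice $a+d=\mathbb E[a\mid a+\tau\zeta]$ shows that $\delta_\psi$ is at least this value. Our guarantee instead covers all stationary points of one fixed cost, and hence arbitrary initialization.

## IV. Selected Applications

### A. Phase-Shift Keying

**Proposition IV.1.** For Example II.2(b), $\delta_\psi<\min\{\frac34-\frac1M,\ 0.722\}$ for every $M\ge2$.

*Proof.* See Appendix F.

The gain over convex regularization therefore stays bounded away from zero as $M\to\infty$. The channel tested in [1], with $B=3U/4$ and $R_{jk}=0.5^{|j-k|}$, satisfies our assumptions for every $M$, with $\varrho=3$.

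### B. Layered Modulation

**Proposition IV.2.** Fix constellations $\mathsf D_0,\dots,\mathsf D_{k-1}$. Let $\mathsf D=\sum_{j=0}^{k-1}\theta^j\mathsf D_j$, and let $\psi$ be as in Example II.2(c). For all small $\theta>0$,

$$\delta_\psi\le\max_j\delta_{\rm cvx}(\mathsf D_j)+C\sqrt{\theta\log(1/\theta)},$$

where $C$ is independent of $\theta$.

*Proof.* See Appendix F.

For hierarchical $4^k$-QAM, where $\mathsf D_j=\{\pm1\pm i\}$, every convex regularizer needs $\delta\ge1-2^{-k}$. The nonconvex model works for any $\delta>\frac12$ once $\theta$ is small.

With $2k$ layers $\mathsf D_j=\{\pm i^j\}$, the convex threshold is again $1-2^{-k}$, while any $\delta>\frac14$ suffices for small $\theta$. The saving in receiving antennas can thus be arbitrarily close to a factor of four.

## V. Conclusion

At high SNR, sharp weakly convex regularization yields a cost with one stationary point, and that point supports asymptotically optimal detection. For PSK and QAM this holds with fewer antennas than any convex regularizer requires. The exact antenna ratio at which spurious stationary points first appear remains open.

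## Appendix A: Proof of Lemma II.4

We compare $G$ with a real matrix, one row at a time. The argument uses the Ghirlanda–Guerra perturbation and the proof of Talagrand's positivity principle; see [15, Chs. 2–3]. That such perturbations symmetrize overlaps is an idea of Panchenko [16].

**Step 1: Reduction.** Let $G':\mathbb C^n\to\mathbb C^m$ be the real-linear map whose $2m\times2n$ matrix has i.i.d. $N(0,\frac12)$ entries. Gordon's inequality [14] states that

$$\mathbb E\inf_S\|G'x\|\ge\sqrt{m-1/2}-w(S).$$

The infima for $G$ and $G'$ are 1-Lipschitz in the matrix, so they have Gaussian tails and bounded variance. Both matrices have expected norm $O(\sqrt n)$. After replacing $S$ by a fine net inside $S$, it suffices to show

$$\mathbb E\min_S\|Gx\|^2-\mathbb E\min_S\|G'x\|^2=o(n)$$

uniformly over $|S|\le e^{Cn}$.

The quantity $-\beta^{-1}\log\sum_Se^{-\beta\|Gx\|^2}$ is within $Cn/\beta$ of the minimum. It therefore suffices to show, for each fixed $\beta>0$, that the two expected log-partition functions differ by $o(n)$.

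Enumerate as $k_p$, $p\ge1$, the kernels $|x^*x'|^{2a}\langle x,x'\rangle^{2b}$ with integers $a,b\ge0$. They are positive semidefinite, take values in $[0,1]$, and have unit diagonal. Let $Z_p$ be independent centered Gaussian processes on $S$ with these covariances, and let $t_p$ be independent and uniform on $[1,2]$. Add

$$n^{1/3}\sum_p2^{-p}t_pZ_p(x)$$

to both exponents. By Jensen's inequality, this changes each expected log-partition function by $O(n^{2/3})$.

Now replace the $m$ complex output coordinates of $G'$ by those of $G$, one at a time. At step $j$, let $\nu$ be the Gibbs measure on $S$ with coordinate $j$ deleted. The increment is $\mathbb E\log Y-\mathbb E\log Y'$, where

$$Y=\int e^{-\beta|(Gx)_j|^2}d\nu(x),\qquad Y'=\int e^{-\beta|(G'x)_j|^2}d\nu(x).$$

Let $x_1,x_2,\dots$ be independent samples from $\nu$, and put $\Gamma_{ii'}=x_i^*x_{i'}$. We claim that, uniformly in $j$ and $S$,

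$$\mathbb E(\Im\Gamma_{12})^2\to0.\tag{A.1}$$

Assume (A.1). With $\Gamma$ restricted to $l$ samples,

$$\mathbb EY^l=\mathbb E\det(I+\beta\Gamma)^{-1},\qquad\mathbb E(Y')^l=\mathbb E\det(I+\beta\Re\Gamma)^{-1}.$$

Hence the moments of $Y$ and $Y'$ agree asymptotically. Both variables lie in $(0,1]$, and Jensen's inequality bounds $\mathbb E\log^2Y$ and $\mathbb E\log^2Y'$ by $2\beta^2$. Truncating the logarithm and approximating it by polynomials shows that each increment is $o(1)$, as required.

**Step 2: Approximate identities.** Fix $p$, and condition on all the $t$'s. The coefficient $\vartheta$ of $Z_p$ ranges over $[A,2A]$, where $A=2^{-p}n^{1/3}$. Let $f(\vartheta)$ be the log-partition function of $\nu$, and put $\bar f=\mathbb Ef$.

On $[0,3A]$, the Gaussian Poincaré inequality gives $\mathbb E|f-\bar f|\le C\sqrt n$. Integration by parts gives

$$\bar f'(\vartheta)=\vartheta\big(1-\mathbb Ek_p(x_1,x_2)\big)\in[0,\vartheta].$$

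Thus $\bar f''=\mathbb E(Z_p(x_1)-f')^2$ has average at most 2 on $[A,2A]$. By convexity, with $b=n^{1/4}$,

$$\mathbb E|f'(\vartheta)-\bar f'(\vartheta)|\le\bar f'(\vartheta+b)-\bar f'(\vartheta-b)+C\sqrt n/b.$$

The right side has average $O(n^{1/4})$ on $[A,2A]$. Consequently,

$$\epsilon_p(t):=A^{-1}\mathbb E|Z_p(x_1)-\mathbb EZ_p(x_1)|$$

tends to zero in mean over $t$.

Let $\chi$ be a function of the Gram matrix of $x_1,\dots,x_l$ with $|\chi|\le1$. Integrating $\mathbb E[\chi Z_p(x_1)]$ by parts yields

$$\Big|l\,\mathbb E[\chi k_p(x_1,x_{l+1})]-\mathbb E\chi\;\mathbb Ek_p(x_1,x_2)-\sum_{i=2}^l\mathbb E[\chi k_p(x_1,x_i)]\Big|\le\epsilon_p(t).\tag{A.2}$$

**Step 3: Proof of (A.1).** Suppose that (A.1) fails. Along a subsequence we can choose $j,S,t$ so that every $\epsilon_p(t)\to0$, the array $\Gamma$ converges in law, and $\Im\Gamma_{12}$ is not almost surely zero in the limit.

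In the limit, the left side of (A.2) vanishes. Since $(\Im\Gamma_{ii'})^2=|\Gamma_{ii'}|^2-(\Re\Gamma_{ii'})^2$, the identity holds with $k_p$ replaced by any polynomial in $(\Im\Gamma_{ii'})^2$. It then extends to bounded Borel functions of $|\Im\Gamma_{ii'}|$ and to bounded Borel $\chi$.

Choose $\tau>0$ with $\alpha:=\mathbb P(|\Im\Gamma_{12}|\ge\tau)>0$. Let $E_l$ be the event that $|\Im\Gamma_{ii'}|\ge\tau$ for all $i<i'\le l$. The identity gives

$$l\,\mathbb P(E_l,\ |\Im\Gamma_{1,l+1}|<\tau)=(1-\alpha)\mathbb P(E_l).$$

By exchangeability and a union bound, $\mathbb P(E_{l+1})\ge\alpha\mathbb P(E_l)$. Hence every $E_l$ has positive probability.

Ramsey's theorem now gives arbitrarily large $l\times l$ Gram matrices $\Gamma$, with unit diagonal, in which all $\Im\Gamma_{ii'}$ with $i<i'$ have the same sign and modulus at least $\tau$. The matrix with entries $J_{ii'}=1/(i'-i)$ and zero diagonal has norm at most $\pi$ by Hilbert's inequality. Therefore

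$$2\tau\sum_{i<i'\le l}\frac1{i'-i}\le|\operatorname{tr}(J\Gamma)|\le\pi l.$$

The left side grows like $l\log l$, a contradiction. ∎

## Appendix B: Proof of Theorem III.1

**Step 1: A global inequality.** Choose $\epsilon\in(0,\kappa/2]$ with $(1+\epsilon)^2\delta_\psi(\epsilon)<\delta$. Condition on an $s^\star$ whose symbol frequencies are within $\epsilon$ of $1/M$. This excludes probability at most $e^{-cU}$.

For $d\in K^U-s^\star$, write $\ell(d)=\sum_u\ell_{s_u^\star}(d_u)$. Call $d\ne0$ *bad* if $\ell(d)\le\epsilon\|d\|_1$. By (1), a bad vector satisfies $\kappa/(2\eta)\le\|d\|\le\Delta\sqrt U$. The bad vectors thus lie in $O(\log U)$ shells $q\le\|d\|\le(1+\epsilon)q$.

Take a finite set of bad vectors in one shell, and let $d(\zeta)$ maximize $\langle\zeta,d\rangle$ over it. If $u$ is an independent uniform index, then $(s_u^\star,\zeta_u,d_u(\zeta))$ is $\epsilon$-feasible. Therefore

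$$\mathbb E\max\langle\zeta,d\rangle\le(1+\epsilon)q\sqrt{U\delta_\psi(\epsilon)}.$$

By separability, the same bound holds for the supremum over all bad vectors in the shell. Taking the positive part of that supremum adds at most $(1+\epsilon)q$ to its mean. The normalized bad vectors of the shell thus have width at most $(1+\epsilon)(\sqrt{U\delta_\psi(\epsilon)}+1)$.

Lemma II.4, a union bound over shells, and $R\succeq\varrho^{-1}I$ give $c_0>0$ such that, with probability at least $1-e^{-cU}$, every bad $d$ satisfies $\|Hd\|^2\ge c_0\|d\|^2$.

Set $\lambda_0=\min\{c_0,\frac12\}/\eta$ and $\gamma=\lambda\epsilon$. Then

$$\|Hd\|^2+\lambda\ell(d)\ge\gamma\|d\|_1\qquad(d\in K^U-s^\star).\tag{B.1}$$

For bad $d$ this follows from (1), and for other $d$ it is immediate. By Fact II.5, we may also assume $\|W\|\le C$ and $\|H\|\le C$.

**Step 2: Stationary points have sparse errors.** Let $\mathcal P=\operatorname{prox}_{\lambda\psi}$. Since $\lambda\eta\le\frac12$, this map is single-valued and 2-Lipschitz. Moreover, $\mathcal P(z)=a$ whenever $a\in\mathsf D$ and $|z-a|\le\lambda\kappa$.

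Put $\xi=H^*e$. The inclusion $b\in\partial F(s^\star+d)$ is equivalent to

$$s_u^\star+d_u=\mathcal P\big(s_u^\star+x_u+(Wd)_u\big)\tag{B.2}$$

for all $u$, where $x=\xi+b$. Define $N(x)=\big(\sum_u(|x_u|-\gamma/2)_+^2\big)^{1/2}$.

**Lemma B.1.** If $d\in K^U-s^\star$ satisfies (B.2) at every $u$ with $d_u\neq0$, then $\|d\|\le CN(x)$ and $|\operatorname{supp}d|\le CN(x)^2$.

*Proof.* On the support of $d$, we have $x_u-(H^*Hd)_u\in\lambda\partial\psi(s_u^\star+d_u)$. Pairing with $d$ and using (B.1),

$$\gamma\|d\|_1\le\langle x,d\rangle\le\tfrac\gamma2\|d\|_1+N(x)\|d\|.$$

Since $\|d\|^2\le\Delta\|d\|_1$, this gives $\|d\|\le2\Delta N(x)/\gamma$.

If $d_u\ne0$, then $|x_u+(Wd)_u|>\lambda\kappa\ge\gamma$. Hence

$$\tfrac\gamma2|\operatorname{supp}d|^{1/2}\le N(x)+\|W\|\|d\|\le CN(x).\qquad∎$$

**Step 3: Contraction.** Take $k=\lfloor\alpha U\rfloor$ with $\alpha>0$ so small that $\Theta_k\le\frac14$, and assume the corresponding event of Fact II.5. By Lemma B.1 and $N(x)\le\|x\|$, there is $c_1>0$ such that $\|x\|\le2c_1\sqrt U$ forces $|\operatorname{supp}d|\le k/2$. Choose $\sigma_0$ so that $\|\xi\|\le c_1\sqrt U$ for every allowed $e$.

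Let $\hat s$ be a global minimizer, which exists by compactness, and let $b\in\partial F(s)$. If $\|b\|\le c_1\sqrt U$, then $s-\hat s$ has at most $k$ nonzero entries. Subtracting the equations (B.2) on this support gives

$$\|s-\hat s\|\le2\|b\|+\tfrac12\|s-\hat s\|.$$

If $\|b\|>c_1\sqrt U$, then $\|s-\hat s\|\le\Delta\sqrt U\le\Delta\|b\|/c_1$. In both cases,

$$\|s-\hat s\|\le C\operatorname{dist}(0,\partial F(s)).\tag{B.3}$$

This proves (a).

Weak convexity gives $F(s)-F(\hat s)\le\|b\|\|s-\hat s\|+\frac14\|s-\hat s\|^2$. With (B.3), this proves the upper bound in (3). For the lower bound, let $s'$ minimize $F+\|\cdot-s\|^2$. Then $\|s'-s\|^2\le F(s)-F(\hat s)$, while (B.3) gives $\|s'-\hat s\|\le C\|s'-s\|$. The triangle inequality completes (b).

Finally, Lemma B.1 gives $\|\hat s-s^\star\|\le C\|e\|$. If $\|\xi\|_\infty\le\lambda\kappa$, then $d=0$ solves (B.2) with $b=0$, so $\hat s=s^\star$. ∎

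## Appendix C: Proof of Theorem III.2

Let $X\in[r,\infty]$ be the distance from a uniform $a\in\mathsf D$ to the boundary of $V_a$ along a uniform direction. Since $|\zeta|^2$ is exponential, $p(\sigma)=\mathbb Ee^{-X^2/\sigma^2}$. For $\sigma\le1$ this gives $p(\sigma)\ge e^{-C/\sigma^2}$. By Jensen's inequality,

$$p(t\sigma)\le p(\sigma)^{1/t^2}\le p(\sigma)e^{C(t-1)/\sigma^2}\qquad(t\ge1).\tag{C.1}$$

**(a)** Reveal all symbols except $s_u^\star$. The smallest possible error probability is then $\mathbb Ep(\sigma/\|h_u\|)$. This is at least $p(\sigma)$, by Jensen's inequality and $\mathbb E\|h_u\|^2=1$.

**(b)** Put $\omega=e^{-\gamma^2/(32\sigma^2)}+U^{-1/3}$ and $v_0^2=e^*Re/B$. Given $e$, the entries of $\xi$ are i.i.d. $\mathcal{CN}(0,v_0^2)$. Thus

$$\mathbb E[N(\xi)^2\mid e]\le Uv_0^2e^{-\gamma^2/(4v_0^2)}.$$

Apply Bernstein's inequality to $v_0^2$, and Gaussian concentration to the 1-Lipschitz function $N$. Outside probability $Ce^{-cU^{1/3}}$,

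$$|v_0/\sigma-1|\le U^{-1/3},\qquad N(\xi)\le2\sigma\omega\sqrt U.\tag{C.2}$$

Assume (C.2), the noise bound, and the events of Appendix B.

Let $\hat d=\hat s-s^\star$. Let $d^{(u)}$ minimize $F(s^\star+d)$ subject to $d_u=0$. This problem does not involve $h_u$, so we choose $d^{(u)}$ as a measurable function of the other data.

Lemma B.1 applies to both $\hat d$ and $d^{(u)}$. Their norms are at most $C\sigma\omega\sqrt U$. Their supports, together with $u$, lie in a set of size $k=\lceil C\omega^2U\rceil\ge U^{1/3}$. Outside a further probability $2e^{-U^{1/3}}$, Fact II.5 holds for this $k$. For small $\sigma_0$ we have $\Theta_k\le C\omega^{3/4}\le\frac14$.

Both vectors satisfy (B.2) at all indices other than $u$. Hence

$$\|\hat d-d^{(u)}\|\le\Delta+2\Theta_k\|\hat d-d^{(u)}\|.$$

It follows that $\|\hat d-d^{(u)}\|\le2\Delta$ and $|(W(\hat d-d^{(u)}))_u|\le2\Delta\Theta_k$.

The decision statistic is $z=s+H^*(y-Hs)=s^\star+\xi+W(s-s^\star)$. Since $\|s-\hat s\|\le U^{-1/4}\le\omega^{3/4}$,

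$$|z_u-s_u^\star-n_u|\le C\omega^{3/4},\qquad n_u:=h_u^*(e-Hd^{(u)}).\tag{C.3}$$

Conditionally on all data except $h_u$, we have $n_u\sim\mathcal{CN}(0,v^2)$, where $v=\|R^{1/2}(e-Hd^{(u)})\|/\sqrt B$. The events above imply $v\le\sigma(1+C\omega)$, and this last condition does not involve $h_u$.

Write the right side of the bound in (C.3) as $\epsilon'r$, with $\epsilon'<\frac12$. The set $V_a-a$ is convex and contains the disk of radius $r$ about zero. Therefore a decision error forces

$$s_u^\star+n_u/(1-\epsilon')\notin\operatorname{int}V_{s_u^\star}.$$

The conditional probability of this event increases with $v$. We conclude that

$$\mathbb P(\check s_u\ne s_u^\star)\le p\big(\sigma(1+C\omega^{3/4})\big)+Ce^{-cU^{1/3}}.$$

For $\sigma\ge U^{-1/10}$, we have $p(\sigma)\ge e^{-CU^{1/5}}$ and $\omega^{3/4}/\sigma^2\le Ce^{-c/\sigma^2}+U^{-1/20}$. Now (C.1) proves (b).

**(c)** By passing to subsequences, it suffices to treat two cases.

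If $\sigma<U^{-1/10}$, then $Up(\sigma)\to0$ and $\|\xi\|_\infty\to0$ in probability. By Theorem III.1(c), $\check s=\hat s=s^\star$ with probability tending to one. All three statements hold.

Suppose that $\sigma\ge U^{-1/10}$. Statement 3 implies statement 1 by (b) and a union bound, and statement 1 implies statement 2. It remains to show that 2 implies 3.

The ML detector maximizes the probability of recovering $s^\star$. It fails if $s_u^\star+\xi_u/\|h_u\|^2\notin V_{s_u^\star}$ for some $u$, because changing that symbol lowers the residual. With probability tending to one, $\max_u\|h_u\|^2\le1+U^{-1/3}$ and the first bound in (C.2) holds. ML then fails whenever one of the events

$$s_u^\star+\xi_u/(1+U^{-1/3})\notin V_{s_u^\star}$$

occurs. Given an $e$ satisfying that bound, these events are independent, and by (C.1) each has probability at least $p(\sigma)/2$. Thus ML succeeds with probability at most $e^{-Up(\sigma)/2}+o(1)$. ∎

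## Appendix D: Proof of Theorem III.3

**(a)** Take an $\epsilon$-feasible triple with $\epsilon\le\kappa/2$. Put

$$q=\|d\|_{L^2},\qquad m=\|\pi_a(\zeta)\|_{L^2},\qquad X=|d|/q,\qquad Y=|\pi_a(\zeta)|/m.$$

Since $d\in T_a$, we have $\langle\zeta,d\rangle\le\langle\pi_a(\zeta),d\rangle$. Hence

$$\mathbb E\langle\zeta,d\rangle\le qm\,\mathbb E[XY]=qm\big(1-\tfrac12\|X-Y\|_{L^2}^2\big).$$

By (1), $\mathbb EX\le2\eta q/\kappa$. Also $X\le\Delta/q$. Thus $X\le\Lambda/\mathbb EX$, where $\Lambda=2\eta\Delta/\kappa$.

Either $\mathbb EX\le\mathbb EY/2$, or $X\le2\Lambda/\mathbb EY$ almost surely. Consequently,

$$\|X-Y\|_{L^2}\ge\min\Big\{\tfrac12\mathbb EY,\ \big\|(Y-2\Lambda/\mathbb EY)_+\big\|_{L^2}\Big\}.$$

The right side is positive because $Y$ is unbounded. Both it and $m$ depend only on the law of $a$, and they do so continuously. Let $\epsilon_0$ be its value at the uniform law. Letting $\epsilon\downarrow0$ gives

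$$\delta_\psi\le\delta_{\rm cvx}(1-\epsilon_0^2/2)^2<\delta_{\rm cvx}.$$

**(b) Step 1: A perturbation that averages uniform symbols.** For PSK and QAM we can write

$$\pi_a(\zeta)=\sum_{b\ne a}\alpha_{ab}(\zeta)(b-a),$$

where the $\alpha_{ab}\ge0$ are continuous, positively homogeneous, and satisfy $\mathbb E\alpha_{ab}=\mathbb E\alpha_{ba}$. For PSK, expand $\pi_a$ along the edges of $K$ at $a$; the reflection exchanging two neighbors gives the symmetry. For QAM, take $\alpha_{ab}=\langle\zeta,b-a\rangle_+/|b-a|^2$ for horizontal and vertical neighbors, and zero otherwise.

Let $\tilde\pi=\pi_a(\zeta)\mathbf 1_{|\zeta|\le t}$, with $a$ uniform. Choose $t$ so large that

$$\mathbb E|\zeta-\tilde\pi|^2=1-\mathbb E|\tilde\pi|^2<\mu^2<1-\delta$$

for some $\mu>0$. Fix a small $\tau>0$. Given $(a,\zeta)$, let $a'=b$ with probability $\tau\alpha_{ab}(\zeta)\mathbf 1_{|\zeta|\le t}$ for $b\ne a$, and let $a'=a$ otherwise.

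By homogeneity, truncation preserves the symmetry of the averaged transition probabilities. Hence $a'$ is uniform, and

$$\mathbb E[a'\mid a,\zeta]=a+\tau\tilde\pi,\qquad\mathbb E\langle a,\tau\tilde\pi\rangle=-\tfrac12\mathbb E|a'-a|^2=:-3\beta<0.\tag{D.1}$$

From now on, apply this construction independently to each entry of $s^\star$, so that $\zeta$ and $\tilde\pi$ are vectors.

**Step 2: A large sublevel set.** Put $\Psi^\epsilon(s)=\min_{\|x-s\|\le\epsilon\sqrt U}\Psi(x)$. Let $\vartheta$ be the least value of $\Psi^\epsilon$ on $\mathsf D^U$, possibly $+\infty$, for which

$$\mathcal A=\{s\in\mathsf D^U:\Psi^\epsilon(s)\le\vartheta\}$$

has probability at least $1/U$. Then $\vartheta\le\Psi^\epsilon(s^\star)$ with probability at least $1-1/U$.

For each $s\in\mathcal A$, choose a point attaining $\Psi^\epsilon(s)$, and let $\mathcal C$ be the convex hull of these points. Then $\Psi\le\vartheta$ on $\mathcal C$, and each point of $\operatorname{Conv}\mathcal A$ is within $\epsilon\sqrt U$ of $\mathcal C$.

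By (D.1), Jensen's inequality and Fact II.6,

$$\mathbb E\operatorname{dist}(s^\star+\tau\tilde\pi,\operatorname{Conv}\mathcal A)\le C\sqrt{\log U}.$$

Together with the law of large numbers, this shows that, with probability tending to one,

$$\operatorname{dist}(s^\star+\tau\tilde\pi,\mathcal C)\le2\epsilon\sqrt U,\quad\langle s^\star,\tau\tilde\pi\rangle\le-2\beta U,\quad\|\zeta-\tilde\pi\|\le\mu\sqrt U.\tag{D.2}$$

Fix an $s^\star$ such that $\vartheta\le\Psi^\epsilon(s^\star)$ and (D.2) has conditional probability greater than $\frac12$. Such vectors have probability tending to one.

Require $2\epsilon\max_{\mathsf D}|a|\le\beta$, and put

$$\mathcal C'=\{x\in\mathcal C:\langle s^\star,x-s^\star\rangle\le-\beta U\}.$$

All points of $\mathcal C'$ are at distance at least $2\epsilon\sqrt U$ from $s^\star$. Under (D.2), the point of $\mathcal C$ nearest to $s^\star+\tau\tilde\pi$ belongs to $\mathcal C'$.

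**Step 3: The set $\mathcal C'$ contains a solution of $Hx=y$.** Since $\delta<1$, Lemma II.4 applied to $G^*$ gives $C_1=C_1(\delta,\varrho)$ such that, with probability tending to one, $\|z\|\le C_1\|H^*z\|$ for all $z$.

Let $S$ be the set of unit vectors $v$ satisfying $\langle v,x-s^\star\rangle\le C_1\epsilon\sqrt U$ for all $x\in\mathcal C'$. Under (D.2), every $v\in S$ satisfies

$$\langle\zeta,v\rangle\le\|\zeta-\tilde\pi\|+\langle\tilde\pi,v\rangle\le\big(\mu+(C_1+2)\epsilon/\tau\big)\sqrt U.$$

Choose $\epsilon$ so that the last coefficient is below $\sqrt{1-\delta}$. If $S\ne\emptyset$, Gaussian concentration gives the same bound for $w(S)$, up to $O(1)$.

The range of $H^*$ is independent of $S$ and is distributed as the kernel of a complex Gaussian $(U-B)\times U$ matrix. By Lemma II.4, it misses $S$ with probability tending to one.

Suppose that $\|e\|\le\epsilon\sqrt U$ and $e\notin H(\mathcal C'-s^\star)$. Separation gives $z\ne0$ with $\langle z,H(x-s^\star)\rangle\le\langle z,e\rangle$ for all $x\in\mathcal C'$. Then $H^*z/\|H^*z\|\in S$, a contradiction.

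Hence some $x\in\mathcal C'$ satisfies $Hx=y$, and $\Psi(x)\le\vartheta\le\Psi^\epsilon(s^\star)$. ∎

## Appendix E: Proof of Corollary III.4

**(a)** The descent lemma and the optimality condition of the proximal step give

$$F(x_{n+1})\le F(x_n)-c\|x_{n+1}-x_n\|^2,\qquad\operatorname{dist}(0,\partial F(x_{n+1}))\le C\|x_{n+1}-x_n\|.$$

By the upper bound in (3), $F(x_n)-F(\hat s)$ contracts by a fixed factor at each step. Its initial value is $O(U)$. The lower bound in (3) completes the proof.

**(b)** Write $F=h+g\circ\mathfrak S+\iota_{K^U}$. Here $h$ collects the quadratic terms, $\mathfrak S$ applies $P$ entrywise, and $g$ is a fixed multiple of $\|\cdot\|_1$. The Lipschitz constant $L_g$ is $O(\sqrt U)$. The Lipschitz constants of $\nabla h$, $\mathfrak S$ and $\mathrm D\mathfrak S$ on $K^U$ are $O(1)$, and the initial gap is $O(U)$.

Let $F_n$ be $F$ with $g$ replaced by its Moreau envelope of index $\mu_n$. With the above constants, [1, Thm. III.8(d) and Appendix D] gives two facts:

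- $F_n\le F\le F_n+L_g^2\mu_n$, and $F_n(x_n)+L_g^2\mu_n$ is nonincreasing.
- For $\epsilon\in(0,1)$, there is $\hat n\le CU^{9/4}\epsilon^{-3}$ with $L_g\mu_{\hat n}\le\epsilon$ such that $x=x_{\hat n+1}$ satisfies, for some $z$,

$$\|\mathfrak S(x)-z\|\le\epsilon,\qquad\operatorname{dist}\big(0,\nabla h(x)+\mathrm D\mathfrak S(x)^*\partial g(z)+\partial\iota_{K^U}(x)\big)\le\epsilon.$$

Each $v\in\partial g(z)$ has bounded entries and satisfies

$$g(\mathfrak S(x'))\ge g(\mathfrak S(x))+\langle v,\mathfrak S(x')-\mathfrak S(x)\rangle-2L_g\epsilon.$$

Expanding $h$ and $\mathfrak S$ at $x$, we obtain a constant $C_2$ such that

$$F(x')\ge F(x)-C_2\|x'-x\|^2-C\sqrt U\epsilon\qquad(x'\in K^U).\tag{E.1}$$

Let $x'$ minimize $F+(C_2+1)\|\cdot-x\|^2$. By (E.1), $\|x'-x\|^2\le C\sqrt U\epsilon$. Also $\operatorname{dist}(0,\partial F(x'))\le C\|x'-x\|$. Now (3) and (E.1) give $F(x)-F(\hat s)\le C\sqrt U\epsilon$.

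By the first fact, every $n>\hat n$ satisfies

$$F(x_n)\le F(x)+L_g^2\mu_{\hat n}\le F(\hat s)+C\sqrt U\epsilon.$$

Taking $\epsilon=c\varepsilon^2/\sqrt U$ and using (3) proves (b). ∎

## Appendix F: Proofs of Propositions IV.1 and IV.2

**Proof of Proposition IV.1.** By Theorem III.3(a), only the numerical bound remains. Take an $\epsilon$-feasible triple with $\epsilon\le\beta M$. Multiplying the triple by $\bar a$, we may assume $a=1$. Write

$$d=-x+iy,\qquad Z=\sqrt2\zeta=Z_1+iZ_2,\qquad q=\|d\|_{L^2},\qquad m=\mathbb E\langle Z,d\rangle/q.$$

Then $x\ge0$ and $|1+d|\le1$, and we must bound $m_+^2/2$.

Applying (1) to $\beta|s^M-1|+\iota_K$ gives $\ell_1(d)\ge x+\beta M|d|-1.01|d|^2$. Hence $\mathbb Ex\le1.01q^2$.

Let $\Phi$ be the standard normal distribution function, and set

$$J(t):=\mathbb E(Z_1+t)_+^2=(1+t^2)\Phi(t)+t\Phi'(t).$$

We use the values $J(-0.4)<0.2525$ and $J(0.0819)>0.5687$.

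*Case $q\le0.2$.* We have $\langle Z,d\rangle\le(-Z_1-0.4)_+x+Z_2y+0.4x$. By the Cauchy–Schwarz inequality,

$$m\le\sqrt{1+J(-0.4)}+0.404q<1.2.$$

*Case $q>0.2$.* The variable $d'=0.2d/q$ still satisfies $|1+d'|\le1$. Hence $|Z-6d'|\ge(|6+Z|-6)_+$. Squaring and taking expectations gives

$$3.44-2.4m\ge\mathbb E(|6+Z|-6)_+^2.$$

The function $u\mapsto(\sqrt u-6)_+^2$ is convex, so replacing $Z_2^2$ by its mean 1 can only lower the right side. Using $\sqrt{t^2+1}\ge(7t+1)/\sqrt{50}$ with $t=6+Z_1$, the right side is at least

$$\tfrac{49}{50}\,J\Big(\frac{43-6\sqrt{50}}7\Big)\ge0.98\,J(0.0819)>0.557.$$

Thus $m<1.2013$.

In both cases $m_+^2/2<0.7216$. ∎

**Proof of Proposition IV.2.** For small $\theta$, every $a\in\mathsf D$ has a unique expansion $a=\sum_j\theta^ja_j$ with $a_j\in\mathsf D_j$. Two points whose expansions first differ at index $l$ are at distance at least $c\theta^l$. All constants in this proof are independent of $\theta$.

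Take an $\epsilon$-feasible triple with $\epsilon\le r/2$, and let $q=\|d\|_{L^2}$. Convexity of $\Upsilon_a$ and $\Upsilon_a(a)=0$ give $\ell_a(d)\ge\Upsilon_a(a+d)-|d|^2$. By (2), $\epsilon|d|\le\Upsilon_a(a+d)/2$. Hence $\mathbb E\Upsilon_a(a+d)\le2q^2$.

Choosing optimal weights in (2), we obtain a $\mathsf D$-valued random variable $b$ with

$$\mathbb E[b\mid a,\zeta,d]=a+d,\qquad\mathbb E|b-a|^2\le4q^2.$$

Let $j\le k-1$ be the least index with $q>\theta^{j+1/2}$, or $j=k-1$ if there is none. Let $T$ be the convex cone generated by $\mathsf D_j-a_j$. Let $E$ be the event that $a$ and $b$ differ at an index below $j$.

The event $E$ is empty if $j=0$. Otherwise $q\le\theta^{j-1/2}$, and

$$\mathbb E\big[|b-a|\mathbf 1_E\big]\le Cq^2\theta^{1-j}\le C\sqrt\theta\,q.$$

Outside $E$, the vector $b-a$ equals $\theta^j(b_j-a_j)\in T$ plus the contribution of the finer layers. That contribution vanishes if $j=k-1$. Otherwise it has modulus at most $C\theta^{j+1}\le C\sqrt\theta\,q$. By Jensen's inequality,

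$$\mathbb E\operatorname{dist}(d,T)\le\mathbb E\operatorname{dist}(b-a,T)\le C\sqrt\theta\,q.$$

Let $\pi_T$ be the projection onto $T$. Moreau's decomposition gives, for every $t>0$,

$$\langle\zeta,d\rangle\le|\pi_T(\zeta)||d|+t\operatorname{dist}(d,T)+(|\zeta|-t)_+|d|.$$

Take $t=\sqrt{\log(1/\theta)}$ and use $\mathbb E(|\zeta|-t)_+^2\le e^{-t^2}$. Then

$$\mathbb E\langle\zeta,d\rangle/q\le\|\pi_T(\zeta)\|_{L^2}+C\sqrt{\theta\log(1/\theta)}.$$

As $\epsilon\downarrow0$, the law of $a_j$ tends to the uniform law on $\mathsf D_j$, so $\|\pi_T(\zeta)\|_{L^2}^2\to\delta_{\rm cvx}(\mathsf D_j)$. Squaring and maximizing over $j$ completes the proof. ∎
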